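# The Price of Degree Discounting in Reach and Distance Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Reach and distance diffusion kernels (Cohen, 2016) label the nodes of a graph by averaging over simulations of random edge lifetimes or lengths. Each simulation processes the whole graph. To limit the influence of hubs, an edge is weakened according to the degree of its tail, which makes the model asymmetric even on an undirected graph. We ask how much of the graph the labels depend on.

For simple undirected graphs with $n$ nodes, we determine the worst case up to polylogarithmic factors. With independent exponential lengths of rate $\mathrm{degree}^{-a}$, any summary that gives nearest-seed labels within a constant error, for seeds specified afterwards, needs $\Omega(n^{1+\gamma})$ bits, where
$$\gamma=\min\Big\{\frac{a^2}{a^2+a+2},\ \frac{a}{a+2}\Big\}.$$
We match this bound: after near-linear preprocessing, each simulation can be generated in $\tilde O(n^{1+\gamma})$ expected time, as a subgraph that preserves all distances with high probability. For inverse-degree rates the answer is $n^{5/4}$. Reach diffusion with any polynomial degree discount needs $n^2/\mathrm{polylog}\,n$ bits.

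## 1 Introduction

In graph-based semi-supervised learning, a few *seed* nodes carry labels and the other nodes receive weighted averages of these labels. Spectral methods derive the weights from random walks [16]. Cohen [5] derives them from models of influence. A simulation assigns each edge a random length (*distance diffusion*) or lifetime (*reach diffusion*). Every node then ranks the others by shortest or most durable path and weights the seeds by rank. Rosenfeld and Globerson [14] developed a related method based on competing infections.

The algorithms of [5] use all-distances sketches [4]. For additive error $\epsilon$ they run $\epsilon^{-2}$ simulations with sketch parameter $k=\Theta(\epsilon^{-2})$, and each simulation costs $\tilde O(k|E|)$. A new seed set requires going back to the graph. It would be useful to replace the graph, once, by something much smaller.

The natural candidate is the *essential subgraph* [11], formed by the edges that lie on shortest paths. On a complete graph with i.i.d. uniform or exponential lengths it has $O(n\log n)$ edges [7, 9]. Similar bounds hold for well-connected dense graphs [8] and for weighted block models [6]. In contrast, a general directed graph cannot be compressed. In a bipartite graph directed from left to right, every edge is the only route between its ends.

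The schemes of [5] lead to a case between these two. An undirected edge is replaced by two arcs, and the arc from $u$ to $v$ gets length $\delta+\mathsf{Exp}[g(\deg u)]$, with an offset $\delta$ and a non-increasing rate $g$. In the political blogs experiment of [5], the best randomized scheme had $g(x)=1/x$ and $\delta=5$. Every arc has a reverse, but the two rates can differ by a polynomial factor.

Compression under bounded asymmetry is understood for cuts. Cen, Cheng, Panigrahi and Sun [2] showed that $\tilde\Theta(n\sqrt\beta)$ bits are necessary and sufficient for constant-accuracy cut queries when the two directions of each cut differ by a factor of at most $\beta$. That result does not concern distances, and here $\beta$ can be of order $n$. For degree-discounted diffusion we know of no earlier subquadratic upper bound and no polynomially superlinear lower bound.

### 1.1 Contributions

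We study *summaries*: bit strings, computed before the seeds are known, from which soft labels can be estimated. The table gives their worst-case size for simple undirected graphs, nearest-seed labels, and any fixed error below $1/2$. The lower bounds are unconditional.

| Kernel | Rate of arcs leaving $u$ | Bits |
|---|---|---|
| Distance, offset $0\le\delta\le n$ | $1/\deg u$ | $\tilde\Theta(n^{5/4}+\delta n)$ |
| Distance, no offset | $(\deg u)^{-a}$, $0<a\le2$ | $\tilde\Theta(n^{1+a^2/(a^2+a+2)})$ |
| Distance, no offset | $(\deg u)^{-a}$, $a\ge2$ | $\tilde\Theta(n^{1+a/(a+2)})$ |
| Reach | $(\deg u)^{a}$, $a>0$ | $\tilde\Theta(n^2)$ |

#### Lower bounds

An edge becomes almost one-way when its head is given many additional neighbors. These neighbors, however, open new routes into the head. The distance diffusion exponent comes from balancing the two effects. The $\Omega(n^{1+\gamma})$ bound also holds for the kernel density weights $1/x$ and $1/x^{1.5}$ of [5], when $a<2$ and the offset is constant. With reach diffusion, a polylogarithmic ratio of degrees already makes an edge one-way.

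#### Sparse simulations

We show that no graph is worse than our construction, up to polylogarithmic factors. The proof is an algorithm. For $g(x)=1/x$ and a constant offset, it lowers the cost of the method of [5] on undirected graphs from $\tilde O(|E|\epsilon^{-4})$ to
$$\tilde O(|E|+n^{5/4}\epsilon^{-4}).$$
Anari, Liu and Vuong [1] obtained a result of the same form for random spanning trees, by different methods. Our repeated use of expander decompositions follows an idea of Censor-Hillel, Haeupler, Kelner and Maymounkov [3] for symmetric gossip. The new difficulty is that the reverse of a fast arc may be very slow.

### 1.2 Overview

Section 2 defines the kernels and summaries. Section 3 proves the lower bounds, and Section 4 gives the matching algorithm.

## 2 Model

The input is a simple undirected graph $G=(V,E)$ with $n$ nodes. Each edge gives two *arcs*. The discount exponent $a>0$ is fixed and $n$ is large. Constants may depend on $a$, and $\tilde O$ hides powers of $\log n$. We write $\mathsf{Exp}[w]$ for the exponential distribution with rate $w$, and set
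$$\gamma=\min\{a^2/(a^2+a+2),\ a/(a+2)\}.$$
The first expression is the minimum when $a\le2$, and the second when $a\ge2$.

### 2.1 Kernels and soft labels

In distance diffusion, the arcs have independent lengths
$$\ell_{uv}=\delta+X_{uv},\qquad X_{uv}\sim\mathsf{Exp}[w_{uv}],\qquad w_{uv}=(\deg u)^{-a},$$
where $\delta\ge0$. Let $d_{ij}$ be the distance from $i$ to $j$. The rank of $j$ is $N_{ij}=|\{x:d_{ix}\le d_{ij}\}|$. An arc is *essential* if $\ell_{uv}=d_{uv}$.

In reach diffusion, the arcs have independent lifetimes $\mu_{uv}\sim\mathsf{Exp}[(\deg u)^a]$. The survival time $t_{ij}$ is the maximum, over paths from $i$ to $j$, of the least lifetime on the path. Here $N_{ij}=|\{x:t_{ix}\ge t_{ij}\}|$.

In one simulation, the *nearest-seed* rule puts weight $1$ on the seed of least rank. The *kernel density* rule gives the seeds weights that sum to $1$ and are proportional to $\alpha(N_{ij})$, for a non-increasing function $\alpha$. Unreachable seeds get weight $0$. The soft label $\boldsymbol f_i$ is the expectation of the weighted sum of the seed labels.

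### 2.2 Summaries

An *$\epsilon$-summary* is a bit string computed from $G$, possibly at random. A query specifies a node $i$, a labeled seed set, and an entry of $\boldsymbol f_i$. For each query, a decoder that sees only the summary must return that entry within $\epsilon$ with probability at least $2/3$. We place no limit on computation. A sparse surrogate graph, with any succinctly described distribution of lengths, is a special case.

**Lemma 2.1.** *Consider a family of $n$-node graphs indexed by $z\in\{0,1\}^I$. Suppose that each position $j$ has nodes $u,v_0,v_1$ with the following property: for every $z$, when the seeds are $v_0$ and $v_1$, the expected weight of $v_{z_j}$ at $u$ exceeds $1/2+\epsilon$. Then $\epsilon$-summaries need $\Omega(I)$ bits.*

*Proof.* Give the two seeds different classes. One query recovers $z_j$ with probability at least $2/3$. The summary is therefore a one-way protocol for the Index problem on $I$ bits, which requires $\Omega(I)$ bits even with shared randomness [10]. ∎

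### 2.3 Clocks

We use the standard description of exponential lengths as a growth process [13]. Each arc $e$ has an independent Poisson clock of rate $w_e$. The source is *reached* at time $0$. If $(u,v)$ rings after $u$ is reached, then $v$ is reached $\delta$ time units later, unless it was reached before.

By memorylessness, the waits from reaching $u$ to the next ring of $(u,v)$ are independent with laws $\mathsf{Exp}[w_{uv}]$. So the arrival times are distributed as the distances from the source. Write
$$h(x,y)=\mathsf E[d_{xy}].$$
The function $h$ satisfies the triangle inequality.

**Lemma 2.2.** *Suppose that $x$ has been reached by a stopping time. Given the past, the remaining time to reach $y$ is stochastically at most $d_{xy}$. Moreover, $\Pr[d_{xy}>2j\,h(x,y)]\le2^{-j}$ for every integer $j\ge1$.*

*Proof.* The rings after the stopping time drive a fresh process from $x$. Whatever it reaches, the original process reaches no later. For the second claim, restart from $x$ every $2h(x,y)$ time units. By Markov's inequality, each attempt succeeds with probability at least $1/2$. ∎

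## 3 Lower bounds on summaries

### 3.1 Distance diffusion

A *block* of order $K$ has $K$ left nodes and $K$ pairs of right nodes. Each left node is adjacent to exactly one node of each pair, so a block holds $K^2$ bits. To read a bit, we make the two nodes of a pair the seeds and query a left node. This works if direct arcs are shorter than indirect paths.

We slow down the arcs from right to left by raising the degrees of the right nodes. For constants $\sigma\in(0,1/10)$, $c$ and $C$, let
$$s=\lfloor\sigma n\rfloor,\qquad K=\lfloor cn^\gamma\rfloor,\qquad D=\lceil CK^{1+2/a}\rceil .$$
The graph consists of $\lfloor s/(3K)\rfloor$ disjoint blocks and a clique on $s$ further nodes, called the *core*. Each right node is joined to $D$ core nodes. Since $\gamma\le a/(a+2)$, we have $D\le s$ when $c$ is small enough. The blocks hold $\Omega(nK)$ bits in total.

The remaining nodes are *spare*. They may be joined to each other and to the core in any way.

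**Lemma 3.1.** *For all $\eta>0$, $\Lambda\ge1$ and $\sigma$, we can choose $C$ and $c$ so that the following holds for every $\delta\ge0$. Let $u$ be a left node and $y$ a right node of the same block. With probability at least $1-\eta$, every simple path from $u$ to $y$ with more than one arc is longer than $\delta+4\Lambda K^a$.*

*Proof.* Let $X=4\Lambda K^a$. On a path of length at most $\delta+X$, every arc has $X_e\le X$. These events are independent and have probability at most $w_eX$. This is at most $4\Lambda$ for an arc leaving a left node, $XD^{-a}$ for an arc leaving a right node, and $X(s-1)^{-a}$ for an arc leaving the core.

We count paths backwards from $y$. A segment right–left–right with a given last node can be chosen in at most $K^2$ ways. The total weight of these choices is at most
$$r=K^2\cdot4\Lambda\cdot XD^{-a}\le16\Lambda^2C^{-a}.$$

A path that stays in the block consists of an arc from $u$ followed by $j\ge1$ segments. Any other path has a last core node. From there it consists of an arc into the block, for which there are $D$ choices given its head, followed by $j\ge0$ segments. The failure probability is thus at most
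$$4\Lambda\sum_{j\ge1}r^j+DX(s-1)^{-a}\sum_{j\ge0}r^j .$$
Choose $C$ so that $r\le1/2$ and the first term is at most $\eta/2$. The second term is then $O(K^{a+1+2/a}n^{-a})$. Since $\gamma(a+1+2/a)\le a$, it is at most $\eta/2$ for small $c$. ∎

**Theorem 3.2.** *Fix $a>0$ and $\epsilon<1/2$. For distance diffusion on simple undirected graphs, $\epsilon$-summaries need, in the worst case:*

1. *$\Omega(n^{1+\gamma})$ bits for the nearest-seed rule, for every $\delta\ge0$;*
2. *$\Omega(n^{1+\gamma})$ bits for kernel density with $\alpha(x)=x^{-b}$, if $a<2$ and both $b>0$ and $\delta\ge0$ are fixed;*
3. *$\Omega(n^{5/4}+\delta n)$ bits for the nearest-seed rule, if $a=1$ and $\delta\le n$.*

*The same lower bounds hold for the worst-case expected number of essential arcs.*

*Proof.* Take $\eta$ small in terms of $\epsilon$, with $\Lambda=\ln(1/\eta)\ge3$. Consider a left node $u$ and a pair $\{v,v'\}$ in its block, where $v$ is the neighbor of $u$.

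(1) Since $\deg u=K$, Lemma 3.1 shows that with probability at least $1-2\eta$,
$$d_{uv}\le\ell_{uv}\le\delta+\Lambda K^a\qquad\text{and}\qquad d_{uv'}>\delta+4\Lambda K^a. \tag{1}$$
So $v$ has expected weight at least $1-2\eta$, and Lemma 2.1 applies. Lemma 3.1 with $y=v$ also shows that each of the $\Omega(nK)$ arcs from left to right is essential with probability at least $1-2\eta$.

(2) We use the spare nodes to turn the gap in (1) into a gap in ranks. Take a balanced binary tree with $s$ leaves and match its leaves to the core. From its root, run a path with $\lceil2\Lambda K^a/(\delta+2^a)\rceil$ interior nodes. At the far end, attach a second balanced binary tree on all the remaining nodes.

For $a<2$ we have $a-1<a\gamma<1$. In particular the path has $o(n)$ nodes, so the second tree has at least $n-5s$. Arcs leaving the interior of the path have mean length $\delta+2^a$. With probability $1-o(1)$, the path therefore has length $(2+o(1))\Lambda K^a$.

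The rest of the way from $u$ to the second tree is short. The core is entered in expected time $O(1+n^{a-1})$. Slow its internal arcs to rate $n^{-a}$. Without offsets, it is then covered in expected time
$$\sum_{j=1}^{s-1}\frac{n^a}{j(s-j)}=O(n^{a-1}\log n).$$
The covering tree is a random recursive tree. Its height is $O(\log n)$ with probability $1-o(1)$ [12], so the offsets add $O(\log n)$. A leaf of the first tree is reached in further expected time $O(1+n^{a-1})$. With probability $1-o(1)$, all paths within the two binary trees have length $O(\log^2n)$. Each of these terms is $o(K^a)$.

Hence, with probability at least $1-2\eta-o(1)$, the whole second tree is ranked after $v$ and before $v'$. In that case $N_{uv}\le5s$ and $N_{uv'}\ge n-5s$. Choose $\sigma$ so that $(5\sigma/(1-5\sigma))^b\le\eta$. The expected weight of $v$ is then at least $(1-2\eta-o(1))/(1+\eta)$, and Lemma 2.1 applies.

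(3) By part 1, we may assume $\delta\ge n^{1/4}$. Use $\lfloor n/(3K)\rfloor$ blocks of order $K=\lfloor\delta/\Lambda\rfloor$ and no core. A direct arc has length at most $2\delta$ with probability at least $1-\eta$. Every indirect path from left to right has length at least $3\delta$. The argument of part 1 now gives $\Omega(\delta n)$. ∎

### 3.2 Reach diffusion

The probability that an arc is short decays polynomially in the degree of its tail. The probability that it is long-lived decays much faster, so a small ratio of degrees suffices and no core is needed.

**Theorem 3.3.** *Fix $a>0$. For reach diffusion on simple undirected graphs, $\epsilon$-summaries need $\Omega(n^2/\log^{1/a}n)$ bits in the worst case. This holds for the nearest-seed rule with any fixed $\epsilon<1/2$. It also holds for $\alpha(x)=x^{-b}$, $b>0$, with a sufficiently small constant $\epsilon$ depending on $b$.*

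*Proof.* Take $K=\lfloor cn/\ln^{1/a}n\rfloor$ pairs of right nodes and $\lceil n/4\rceil$ pairs of left nodes. Join each left pair to each right pair by one of the two perfect matchings. This encodes $\Omega(nK)$ bits. Left nodes have degree $K$, and right nodes have degree $\lceil n/4\rceil$.

Fix a small $\eta\le1/10$, and say that an arc *survives* if its lifetime is at least $\eta K^{-a}$. An arc leaving a left node survives with probability at least $1-\eta$. An arc leaving a right node survives with probability at most $\exp(-\eta(n/4K)^a)$, which is at most $n^{-3}$ for small $c$. With probability $1-o(1)$, no arc of the second kind survives.

Let $u$ be a left node and $\{v,v'\}$ a right pair, with $v$ adjacent to $u$. With probability at least $1-\eta-o(1)$, we have $t_{uv}>t_{uv'}$. Lemma 2.1 gives the first claim.

For the second, note that with probability $1-o(1)$ at least $0.8K$ arcs of $u$ survive, and then $N_{uv'}\ge0.8K$. With probability $1/3-o(1)$, the lifetime of $(u,v)$ is also among the $K/3$ largest at $u$, and then $N_{uv'}\ge2N_{uv}$. The expected weight of $v$ is therefore at least
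$$\frac12+\frac13\Big(\frac1{1+2^{-b}}-\frac12\Big)-\eta-o(1).$$
Take $\eta$ small and apply Lemma 2.1. ∎

The adjacency matrix is a summary with $n^2$ bits, so this bound is tight up to the logarithmic factor.

## 4 Algorithms for distance kernels

We now match Theorem 3.2. The plan is to compute an upper bound $\hat h_e\ge h(u,v)$ for each arc $e=(u,v)$. A simulation can then ignore $e$ unless $X_e=O(\hat h_e\log n)$. So our goal is to make $\sum_e\min\{1,w_e\hat h_e\}$ small.

We use the expander decomposition of Saranurak and Wang [15], in its degree-preserving form. Its input is an undirected multigraph with $m$ edges, loops allowed, and a parameter $\phi\in(0,1)$. In $\tilde O(m/\phi)$ time, with high probability, it partitions the nodes so that $O(\phi m\log^3m)$ edges join different parts, and every part $P$ satisfies
$$e(S,P\setminus S)\ge\phi\min\{\mathrm{vol}(S),\mathrm{vol}(P\setminus S)\}\quad\text{for all }S\subseteq P. \tag{2}$$
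Here $e(\cdot,\cdot)$ counts edges, and volumes are sums of degrees in the input graph.

### 4.1 Growth in dense sets of arcs

Suppose that a tail reaches about $pA$ heads in one time window, and a head reaches about $qB$ tails. The next lemma says that the process spreads as soon as the *product* of these numbers is at least $1$. It allows $qB$ to be tiny, so that almost every head is a dead end.

**Lemma 4.1.** *Let $t>0$ with $t\ge\delta$, and let $F$ be a set of $M\ge n$ arcs. Suppose its heads are partitioned into at most $Q\le n$ groups, with $h(x,y)\le t$ for all $x,y$ in the same group. Put $A=\lceil M/n\rceil$ and $B=\lceil M/Q\rceil$. Suppose that $p\in(0,1]$ and $q>0$ satisfy:*

- *each arc of $F$ has rate at least $p/t$, and its reverse has rate at least $q/t$;*
- *no node has more than $1/p$ arcs of $F$ into one group;*
- *$pB\ge1$ and $pqAB\ge1$.*

*Then in $\tilde O(M)$ time, with high probability, we can find disjoint subsets of $F$, called pieces, that together contain at least $M/2$ arcs. For some $\phi=\Theta(1/\log^3n)$, each piece has these properties:*

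1. *Every tail has at least $\phi A$ arcs in the piece. If the piece meets at least two groups, each group that it meets receives at least $\phi B$ of its arcs.*
2. *If $pA\ge1$, then $h(x,y)=\tilde O(t)$ for every tail $x$ and head $y$ of the piece.*
3. *If $pA<1$, then $h(x,y)=\tilde O(t)$ for all heads $x,y$ of the piece.*

*Proof.* **Finding the pieces.** Split each tail into as few *tail copies* as possible, each holding at most $A$ of its arcs. Likewise, split each group into *head copies* holding at most $B$ arcs. The result is a bipartite multigraph whose edges are the arcs of $F$.

Add loops to bring the volume of each tail copy to $A$ and that of each head copy to $B$. The total volume is at most $2M+nA+QB\le6M$. Decompose this graph with $\phi=\Theta(1/\log^3n)$, so that at most $M/2$ edges are cut. The pieces are the nonempty sets of arcs inside the parts. Property 1 follows by applying (2) to single copies and using $A\le B$.

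Fix a piece. Let $Y$ be its set of head copies. For a tail copy $u$, let $m_{uy}$ count its arcs to $y\in Y$, and let $m_u=\sum_{y\in Y}m_{uy}$. Then $\phi A\le m_u\le A$. For $R\subseteq Y$, define
$$j_u=\sum_{y\in R}m_{uy},\qquad \nu=\frac1{AB}\sum_uj_u(m_u-j_u).$$
The set $S=R\cup\{u:j_u>m_u/2\}$ has exactly $\sum_u\min\{j_u,m_u-j_u\}$ edges to the rest of the part. Also $j_u(m_u-j_u)\ge(\phi A/2)\min\{j_u,m_u-j_u\}$. So (2) gives
$$\nu\ge\tfrac12\phi^2\min\{|R|,|Y\setminus R|\}. \tag{3}$$

**One round.** We maintain a set $R\subseteq Y$ of copies whose groups have been reached entirely. Put $q_0=1/(pAB)$, so that $q_0\le q$ and $q_0A\le1$. A round has three steps.

- For time $t$, observe the reverse arcs of the piece, with their clocks thinned to rate $q_0/t$. A tail copy is *active* if one of its $j_u$ reverse arcs from $R$ rings. Then wait $\delta$.
- For time $t$, observe the arcs of the piece, thinned to rate $p/t$. A copy $y\notin R$ is *hit* if an arc to it from an active copy rings. Then wait $\delta$.
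- Wait until the groups of all hit copies are reached entirely, and add these copies to $R$.

By Lemma 2.2 and a union bound, a round has conditional expected duration $O(t\log n)$. It remains to show that $R=Y$ after a polylogarithmic expected number of rounds.

Condition on the past, and let $\Delta$ be the number of copies hit in a round. Tail copies are active independently, with probabilities between $q_0j_u/2$ and $q_0j_u$. Since $pm_{uy}\le1$, an active copy $u$ hits $y$ with probability at least $pm_{uy}/2$. Let $z_y=pq_0\sum_uj_um_{uy}$, which is at most $1$. Then $y$ is hit with probability at least $1-e^{-z_y/4}\ge z_y/8$. Summing over $y\notin R$ gives
$$\mathsf E[\Delta]\ge\nu/8. \tag{4}$$

The hits are correlated, since one rare reverse arc can cause many of them. Let $W\ge\Delta$ count the rings, in the second step, from active copies to $Y\setminus R$. It is a sum of independent terms, one for each $u$. The term of $u$ is the indicator that $u$ is active times an independent Poisson variable of mean $p(m_u-j_u)\le pA$. Therefore
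$$\mathsf E[W]\le\nu,\qquad\mathrm{Var}[W]\le\nu(1+pA).$$
By (4) and the Paley–Zygmund inequality,
$$\Pr[\Delta\ge\nu/16]\ge\frac1{256}\cdot\frac{\nu}{\nu+1+pA}. \tag{5}$$

**Starting.** If $pA<1$, start from a head $x$, wait until its group is reached, and put one of the group's copies in $Y$ into $R$.

If $pA\ge1$, start from a tail $x$ and perform the last two steps of a round with one of its copies active. Head copies are hit independently, and their expected number is at least $\phi pA/2\ge\phi/2$. By Paley–Zygmund, at least $\phi pA/4$ are hit with probability $\Omega(\phi)$. Repeat until this happens.

In both cases, after $O(1/\phi)$ expected rounds, we have $|R|\ge\phi(1+pA)/8$.

**Growing.** While $|R|\le|Y|/2$, (3) and (5) show that a round multiplies $|R|$ by at least $1+\phi^2/32$ with probability $\Omega(\phi^3)$. This phase takes $O(\phi^{-5}\log n)$ expected rounds. After it, by (3) and (4), each round shrinks $|Y\setminus R|$ in expectation by a factor $1-\phi^2/16$. So $O(\phi^{-2}\log n)$ further expected rounds give $R=Y$. This proves properties 2 and 3. ∎

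### 4.2 Certifying arcs

For the rest of the section, let
$$K=n^\gamma+\delta\,n^{\max\{1-a,\,0\}}.$$
We treat separately each pair of powers of two $D_1,D_2\le n$ and each scale $t=D_1^a2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. An arc $(u,v)$ is *certified at scale $t$* when we have established that $h(u,v)\le Lt$. Here $L$ is a fixed, sufficiently large power of $\log n$. Define
$$\rho=D_2/D_1,\qquad p_1=t(2D_1)^{-a},\qquad M_0=2^{a+1}nK/p_1,\qquad Q_0=2^anK^2\rho^{-a}.$$

The difficult case is a large ratio $\rho$, where the reverse arcs are very slow. But then the heads have large degrees, and we can merge them into a few groups through their other neighbors. Algorithm 1 therefore uses Lemma 4.1 in two ways: first to form groups, and then to certify arcs.

**Algorithm 1: Certify arcs for $(D_1,D_2,t)$**

1. Let $F$ be the set of arcs with tail degree in $[D_1,2D_1)$ and head degree in $[D_2,2D_2)$. If $|F|\le M_0$, stop.
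2. Let $Z$ be the set of nodes with degree in $[D_2,2D_2)$. Each is the *center* of its own group.
3. While $|Z|>Q_0$, apply Lemma 4.1 to all arcs of $G$ that enter $Z$, treating each center as a singleton group. Merge groups whose centers share a piece, as described below.
4. Whenever a node has more than $1/p_1$ arcs of $F$ into one group, certify these arcs and remove them from $F$.
5. While $|F|>M_0$, apply Lemma 4.1 to $F$ and the groups. Certify the arcs in the pieces and remove them from $F$.

**Lemma 4.2.** *With high probability, Algorithm 1 runs in $\tilde O(n+|E|)$ time, issues only correct certificates, and leaves at most $M_0$ arcs of its class uncertified.*

*Proof.* If the algorithm passes step 1, then $M_0<|F|<2nD_1$. Together with $t\le D_1^a$ and the definition of $K$, this gives
$$t\ge KD_1^{a-1}\ge\delta,\qquad D_1\ge K,\qquad\rho\le n/K. \tag{6}$$

**Step 3.** Suppose $|Z|>Q_0$. Since $|Z|\le n$, we have $\rho>K^{2/a}$. For $a\ge2$ this contradicts (6), because $n/K\le K^{2/a}$. So $a<2$, and $K\ge n^\gamma$ yields
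$$n^a\le K^{a+1+2/a},\qquad K^{2/a}\le\rho\le K^{(a+2)/a^2}. \tag{7}$$
We need two consequences:
$$K\rho^{1-a}\ge1,\qquad K^{3-2/a}\rho^{2-2a}\ge1. \tag{8}$$
For $a\le1$, substitute the lower bound on $\rho$. Both expressions are then at least $K^{2/a-1}$. For $1<a<2$, substitute the upper bound. They are then at least $K^{(2-a)/a^2}$ and $K^{(2-a)^2/a^2}$, respectively.

We apply Lemma 4.1 with $Q=|Z|$, $p=tn^{-a}\le1$ and $q=t(2D_2)^{-a}$. The conditions on the rates hold, and no node has two arcs into a singleton. We have $B\ge D_2$ and, by (6) and (8),
$$M/n\ge|Z|D_2/n\ge2^aK^2D_1\rho^{1-a}\ge K^2.$$
The remaining conditions follow from (6)–(8):
$$pB\ge KD_1^a\rho\,n^{-a}\ge K^{1+a+2/a}n^{-a}\ge1,$$
$$pqAB\ge K^4D_1^a\rho^{2-2a}n^{-a}\ge K^{3-2/a}\rho^{2-2a}\ge1.$$

Since $\phi A\ge\phi K^2\ge2$, every piece has at least two heads. We claim that $h(x,y)=\tilde O(t)$ for any two heads $x,y$ of a piece. If $pA<1$, this is property 3. Otherwise, by property 1, $x$ has at least $\phi D_2$ reverse arcs to tails of the piece. Their total rate is at least $\phi2^{-a}D_2^{1-a}\ge\phi2^{-a}/t$, because $tD_2^{1-a}\ge K\rho^{1-a}\ge1$. So $x$ reaches a tail in expected time $\tilde O(t)$. Property 2 and Lemma 2.2 then give the claim.

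The pieces contain half of the arcs entering $Z$, so at least $|Z|/4$ centers appear in them. Connect the heads of each piece by a star, take a spanning forest of the union, and two-color each nontrivial tree. Merge the group of each center in the larger color class into the group of a neighbor, and remove that center from $Z$.

This removes at least $|Z|/8$ centers. The loop thus ends after $O(\log n)$ iterations. By the triangle inequality, there is then a bound $t'=\tilde O(t)$, with $t'\ge t$, such that $h(x,y)\le t'$ within every group.

**Step 4.** If $u$ has more than $1/p_1$ arcs into a group, their total rate is at least $1/t$. Hence $h(u,v)\le\delta+t+t'$ for every $v$ in that group.

**Step 5.** We apply Lemma 4.1 with $t'$ in place of $t$, and with $Q=|Z|\le Q_0$, $p=p_1$ and $q=p_1\rho^{-a}$. Step 4 ensures the condition on arcs into one group. Since $M>M_0\ge n$,
$$pB\ge pA\ge2K,\qquad qB\ge p_1\rho^{-a}M_0/Q_0=2/K.$$
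So the lemma applies, and property 2 justifies the certificates. Each iteration at least halves $F$. Altogether, the algorithm makes $O(\log n)$ calls to Lemma 4.1, each costing $\tilde O(|E|)$. ∎

**Lemma 4.3.** *In $\tilde O(n+|E|)$ time, with high probability, we can compute bounds $\hat h_e\ge h(u,v)$ for all arcs $e=(u,v)$ such that*
$$\sum_e\min\{1,w_e\hat h_e\}=\tilde O(nK).$$

*Proof.* Run Algorithm 1 for all $O(\log^3n)$ triples. Set $\hat h_e=Lt$ for the least scale $t$ at which $e$ is certified. If there is no such scale, set $\hat h_e=\delta+1/w_e$.

Fix $D_1$ and $D_2$. At the largest scale $M_0=O(nK)$, so only $O(nK)$ arcs are never certified. Each arc certified at the smallest scale contributes at most $L/n$, for a total of at most $Ln$.

Any other arc with $\hat h_e=Lt$ was left uncertified at scale $t/2$. There are $O(nKD_1^a/t)$ such arcs, and each contributes at most $LtD_1^{-a}$. Their total is $O(LnK)$. Summing over the triples proves the lemma. ∎

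### 4.3 Sparse simulations

**Theorem 4.4.** *Fix $a>0$ and $c\ge1$. Consider distance diffusion with offset $\delta\ge0$ on a simple undirected graph, and let $K=n^\gamma+\delta n^{\max\{1-a,0\}}$. There is a preprocessing algorithm that takes $\tilde O(n+|E|)$ time and succeeds with high probability. After it succeeds, we can generate independent weighted subgraphs, each in expected time and size $\tilde O(nK)$. Each can be coupled with a full simulation so that all distances agree with probability at least $1-n^{-c}$.*

*Proof.* Compute the bounds of Lemma 4.3 and let $\tau_e=2\lceil(c+2)\log_2n\rceil\hat h_e$. Keep the arcs with $X_e\le\tau_e$. Their expected number is at most $\sum_e\min\{1,w_e\tau_e\}=\tilde O(nK)$.

By Lemma 2.2, with probability at least $1-n^{-c}$, every arc $e=(u,v)$ has $d_{uv}\le\tau_e$. In that case each discarded arc has $\ell_e>d_{uv}$ and lies on no shortest path.

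We can generate the kept arcs without visiting the others. During preprocessing, bucket the arcs by their probability of being kept, rounded up to a power of two that is at least $n^{-2}$. In a simulation, traverse each bucket with geometric skips and correct the rounding by rejection. Then draw each kept $X_e$ conditioned on $X_e\le\tau_e$. ∎

**Corollary 4.5.** *In the setting of Theorem 4.4, the expected number of essential arcs is $\tilde O(nK)$. Moreover, for $1/n\le\epsilon\le1/2$:*

1. *The sketch-based estimates of [5], with $\epsilon^{-2}$ simulations and $k=\Theta(\epsilon^{-2})$, can be generated in expected time $\tilde O(|E|+nK\epsilon^{-4})$, up to total variation distance $o(1)$.*
2. *There is an $\epsilon$-summary with $\tilde O(nK\epsilon^{-2})$ bits. It supports the nearest-seed rule and every $\alpha$, specified at query time.*

*Proof.* Except with probability $n^{-c}$, every essential arc is kept. This gives the first statement. For part 1, take $c\ge3$ and compute the sketches on the sparse subgraphs. On a graph with $m$ arcs they take $\tilde O(k(m+n))$ expected time [4, 5].

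For part 2, store $\lceil\epsilon^{-2}\rceil$ sparse simulations, and answer a query by averaging their exact labels. By Hoeffding's inequality, the error exceeds $\epsilon$ with probability at most $2e^{-2}+o(1)$. Aborting when the size exceeds twenty times its mean keeps the failure probability below $1/3$.

It suffices to store $O(\log n)$ bits of each $X_e$. Indeed, all $X_e$ are polynomially bounded with high probability. Also, distinct nodes are reached by distinct rings, and the clocks have total rate at most $n^2$. So two given finite distances from one source are within $\xi$ of each other with probability $O(n^2\xi)$. By a union bound, a sufficiently fine inverse-polynomial precision preserves all ranks in all stored simulations with probability $1-o(1)$. ∎

Together with Theorems 3.2 and 3.3, this proves every entry of the table in Section 1.1.

## 5 Conclusion

We determined, up to polylogarithmic factors, how far degree-discounted diffusion on simple undirected graphs can be compressed at constant accuracy. With inverse-degree rates and a constant offset, the number of edges processed in each simulation of distance diffusion can be reduced to $\tilde O(n^{5/4})$. No representation that is independent of the seeds can lower this exponent. Reach diffusion admits no polynomial saving.

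Our lower bounds concern summaries and essential arcs. They do not exclude faster algorithms for one seed set known in advance. We have not optimized the logarithmic factors or the dependence on $\epsilon$. The exact exponent for schemes with random pass-through lengths on nodes, such as the Movielens schemes of [5], is not addressed here.

## References

1. N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*, 2022.
2. R. Cen, Y. Cheng, D. Panigrahi, and K. Sun. Sparsification of directed graphs via cut balance. *ICALP*, 2021. arXiv:2006.01975.
3. K. Censor-Hillel, B. Haeupler, J. Kelner, and P. Maymounkov. Global computation in a poorly connected world: fast rumor spreading with no dependence on conductance. *STOC*, 2012.
4. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55, 1997.
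5. E. Cohen. Semi-supervised learning on graphs through reach and distance diffusion. arXiv:1603.09064, 2016.
6. M. Dreveton, C. Chucri, M. Grossglauser, and P. Thiran. Why the metric backbone preserves community structure. arXiv:2406.03852, 2024.
7. A. Frieze and G. Grimmett. The shortest-path problem for graphs with random arc-lengths. *Discrete Appl. Math.* 10, 1985.
8. A. Frieze and W. Pegden. Spanners in randomly weighted graphs: independent edge lengths. arXiv:2105.01718, 2021.
9. R. Hassin and E. Zemel. On shortest paths in graphs with random weights. *Math. Oper. Res.* 10, 1985.
10. I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.
11. C. McGeoch. All-pairs shortest paths and the essential subgraph. *Algorithmica* 13, 1995.
12. B. Pittel. Note on the heights of random recursive trees and random $m$-ary search trees. *Random Struct. Algorithms* 5, 1994.
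13. D. Richardson. Random growth in a tessellation. *Proc. Cambridge Philos. Soc.* 74, 1973.
14. N. Rosenfeld and A. Globerson. Semi-supervised learning with competitive infection models. *AISTATS*, 2018. arXiv:1703.06426.
15. T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.
16. X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.
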